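# On the memory cost of accelerating gradient descent, and on rounding to randomly shifted grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with unbiased stochastic rounding minimizes a smooth convex function to accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps. It uses $\frac12\log_2(1/\varepsilon)+O(1)$ bits per variable, which is the space needed to write down the answer. We prove that, in high dimension, every polynomially faster method needs more memory, whatever its rounding rule, number format or state encoding. An $m$-fold speedup costs between $\frac12\log_2 m$ and $\log_2 m$ additional bits per variable, up to an additive $O(\log\log(1/\varepsilon))$. In particular, Nesterov's rate costs asymptotically between $1.5$ and $2$ times the memory of gradient descent. The proof constructs a hard objective for an arbitrary set of representable vectors. We then show that the resulting barrier disappears when the grid on which gradients are evaluated is shifted at random before every evaluation. At resolution $u$, an explicit method then has expected error at most $4k^{-5/4}+7u^2$ after $k$ evaluations. It reaches the limiting accuracy $O(u^2)$ in $O(u^{-8/5})$ evaluations, whereas every fixed format of the same size needs $u^{-2+o(1)}$.

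## 1 Introduction

A main reason for optimizing in low precision is to save memory. It is therefore important to know how fast an optimization method can be when it may keep only a few bits for each variable.

Stochastic rounding (SR) prevents the stagnation of the gradient descent method (GD) that occurs under rounding to nearest [11]. Convergence bounds for this combination appear in [15, 16], and lower bounds for it on quadratics in [12]. The starting point of the present work is the paper of Xia, Massei, Hochstenbach and Koren [26], continued in [27]. They bias the rounding towards a descent direction, improve the constant in an $O(1/k)$ bound, and observe substantial speedups in experiments. This raises a general question: *how much faster than GD with SR can a method be if it is given no more bits?*

Three lines of research bear on this question.

- Woodworth and Srebro [25] asked for the trade-off between memory and oracle calls in convex optimization. The lower bounds in [3, 4, 19, 21] concern nonsmooth objectives and the memory needed to compete with cutting-plane methods. They do not separate GD from Nesterov's method, since both store a bounded number of vectors. Bounds on gradient compression [20] restrict the answers of the oracle and leave the optimizer's state unrestricted.
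- Devolder, Glineur and Nesterov [7, 8] proved that methods faster than GD must accumulate the errors of an adversarial *inexact* oracle. This is the closest earlier work. Their lower bound does not apply when the oracle is exact and the method chooses its own rounding.
- Stepsize schedules accelerate GD without a momentum vector [1], although not fully [17]. These results assume exact arithmetic and leave open whether the speedup is free when memory is counted in bits.

This paper makes three contributions.

1. We determine the additional memory needed for acceleration, up to a factor of two and a lower-order term. At essentially minimal memory, GD with unbiased SR has the optimal exponent of convergence among all methods.
2. We prove the underlying lower bound for *every* set of representable vectors, assuming nothing except its cardinality. This generality is what yields a memory bound, because a method may use its bits in any way, for example to refine its resolution locally.
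3. We give a randomized rounding scheme and a method that converges at rate $k^{-5/4}$ with no accumulation of rounding errors. By the lower bound, no rounding rule on a fixed format can do this.

To our knowledge, the first item is the first lower bound on the memory cost of acceleration itself. Table 1 lists the statements.

**Table 1.** Main results. Here $b$ is the number of bits per variable, $u\approx2^{-b}$, and $\Lambda=\log_2(1/\varepsilon)$.

| Setting | Bound | Reference |
|---|---|---|
| SR with momentum, $m$-fold speedup | $b\le\frac12\Lambda+\log_2m+O(1)$ | Theorems 3 and 8 |
| Any method, $m$-fold speedup | $b\ge\frac12\Lambda+\frac12\log_2m-O(\log\Lambda)$ | Theorem 8 |
| Any fixed formats, unlimited memory | error $\ge c\,b^{-13}\,2^{-b}/\sqrt k$ | Theorem 7 |
| Randomly shifted grids | expected error $\le4k^{-5/4}+7u^2$ | Theorem 9 |

Section 2 defines the formats and rounding schemes, and Section 3 describes the model of computation. Section 4 treats formats fixed in advance (Scenario 1) and formats drawn at random (Scenario 2). Section 5 records what remains open.

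## 2 Number formats and rounding schemes

Logarithms are to base 2 and norms are Euclidean. We write $B(x,t)$ for a closed ball and $\mathbb B=B(0,1)$. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Number formats

**Definition 1.** A *$b$-bit format* is a set $Q\subset\mathbb R^n$ with $|Q\cap\mathbb B|\le2^{bn}$.

This includes fixed-point and floating-point vectors, block-scaled formats and arbitrary vector quantizers. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Comparing volumes therefore gives, for every shift $s$,

$$|(s+\delta\mathbb Z^n)\cap B(0,R)|\le\Big(C\Big(1+\frac R{\delta\sqrt n}\Big)\Big)^n. \tag{1}$$

Thus a grid of spacing $\delta=u/\sqrt n$, with $u\le1$, is a format with $b=\log(1/u)+C$.

### 2.2 Stochastic rounding

**Definition 2.** The vector $\mathrm{SR}_\delta(x)$ is obtained by rounding each coordinate of $x$ independently to an adjacent multiple of $\delta$, with the probabilities that preserve its mean.

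Consequently,

$$\mathrm E\,\mathrm{SR}_\delta(x)=x,\qquad \mathrm E\,\|\mathrm{SR}_\delta(x)-x\|^2\le n\delta^2/4. \tag{2}$$

### 2.3 Dithered rounding

The next scheme combines classical subtractive dither [24] with a Gaussian perturbation. Randomly shifted grids have been used for weight quantization in [18].

**Definition 3.** Draw $s$ uniformly from $[0,\delta)^n$ and, independently, $\xi\sim N(0,\delta^2I)$. Then $\mathrm{DR}_\delta(x)$ is the point of $s+\delta\mathbb Z^n$ nearest to $x+\xi$. Every call uses fresh $s$ and $\xi$.

For every $x$ we have $\mathrm{DR}_\delta(x)=x+\zeta$ with $\zeta=\xi+\upsilon$, where $\upsilon$ is uniform on $[-\delta/2,\delta/2]^n$ and independent of $\xi$. The errors of successive calls are therefore independent and identically distributed.

A random vector $Z$ has *Poincaré constant $\kappa$* if $\operatorname{Var}\phi(Z)\le\kappa\,\mathrm E\|\nabla\phi(Z)\|^2$ for all smooth $\phi$. This implies $\mathrm E\|Z-\mathrm EZ\|^2\le n\kappa$. We use three standard facts:

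- A common constant is preserved when independent vectors are concatenated.
- Constants add when independent vectors are summed.
- An $A$-Lipschitz map multiplies the constant by at most $A^2$.

The constants of $\xi$ and $\upsilon$ are $\delta^2$ and $\delta^2/\pi^2$, so $\zeta$ has constant $2\delta^2$.

The following lemma says that a Gaussian hides a small centered perturbation to second order. Up to a constant it follows from [6, 14], but we give a direct proof. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 1.** *Let $Z\in\mathbb R^n$ be centered with Poincaré constant $\kappa$, and let $\xi\sim N(0,\delta^2I)$ be independent of $Z$. Then $W_2(\xi+Z,\xi)\le\sqrt n\,\kappa/(2\delta)$.*

*Proof.* Put $X_\theta=\xi+\theta Z$ for $0\le\theta\le1$. The laws of $X_\theta$ solve the continuity equation with velocity field $\mathrm E[Z\mid X_\theta=\cdot\,]$. The $W_2$ distance between the endpoints of such a curve is at most the integral of the $L^2$ norm of its velocity [2, Thm. 8.3.1].

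To bound this norm, take a bounded measurable vector field $\chi$ and set $\phi(z)=\mathrm E\chi(\xi+\theta z)$. Differentiating the Gaussian density gives

$$\partial_l\phi(z)=\frac\theta\delta\,\mathrm E\Big[\chi(\xi+\theta z)\,\frac{\xi_l}\delta\Big].$$

The variables $\xi_l/\delta$ are orthonormal, so Bessel's inequality yields $\sum_l\|\partial_l\phi(z)\|^2\le(\theta/\delta)^2\,\mathrm E\|\chi(\xi+\theta z)\|^2$. By the Cauchy–Schwarz and Poincaré inequalities,

$$\mathrm E\langle Z,\chi(X_\theta)\rangle=\mathrm E\langle Z,\phi(Z)-\mathrm E\phi(Z)\rangle\le\frac{\sqrt n\,\kappa\,\theta}\delta\,\big(\mathrm E\|\chi(X_\theta)\|^2\big)^{1/2}.$$

By duality, the velocity has norm at most $\sqrt n\,\kappa\theta/\delta$. Integration over $\theta$ proves the claim. ∎

## 3 Gradient methods with limited memory

### 3.1 The model

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, has a 1-Lipschitz gradient, and attains its minimum $f^*$ at some $x^*\in\mathbb B$.

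For a Lipschitz constant $L$ and a radius $R$, rescaling multiplies all errors below by $LR^2$. Under Assumption 1, [23, Thm. 2.1.5] gives

$$\begin{gathered}0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2,\\ \langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.\end{gathered}\tag{3}$$

Conversely, the first line implies that $f$ is convex with a 1-Lipschitz gradient. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$ exactly.

**Definition 4.** A *$b$-bit method with $k$ queries* has states $S_1,\dots,S_{k+1}$ in a set of at most $2^{bn}$ elements, with $S_1$ independent of $f$. Its $j$th query is $\mathrm{dec}_j(S_j)$, where $\mathrm{dec}_j$ is a fixed map into $\mathbb R^n$. The state $S_{j+1}$ is any measurable function of $j$, $S_j$, the answer, and fresh random numbers. The output is $\mathrm{dec}_{k+1}(S_{k+1})$.

This is the model of [25] with randomized updates. Computation within a step is exact and unrestricted. Only the information carried between steps is charged, and it must determine the point at which the gradient is evaluated. Biased rounding, compensated summation, error feedback, momentum and adaptive stepsizes all fit the definition.

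### 3.2 One accelerated step

Both of our methods use the following standard form of Nesterov's argument.

**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R$, $m\ge1$, $\lambda>0$ and $y=x+(z-x)/m$. Suppose that $x^+$, $g$ and $e$ satisfy*

$$F(x^+)\le F(p)+\langle g,y-p\rangle-\tfrac\lambda2\|g\|^2+e\qquad\text{for all }p. \tag{4}$$

*Put $z^+=z-\lambda mg$. Then, for all $p$,*

$$\lambda m^2\big(F(x^+)-F(p)\big)+\tfrac12\|z^+-p\|^2\le\lambda m(m-1)\big(F(x)-F(p)\big)+\tfrac12\|z-p\|^2+\lambda m^2e.$$

*Proof.* Add $\lambda m(m-1)$ times (4) at $x$ to $\lambda m$ times (4) at $p$. Since $my-(m-1)x=z$, the terms containing $g$ sum to

$$\lambda m\langle g,z-p\rangle-\tfrac12\lambda^2m^2\|g\|^2=\tfrac12\|z-p\|^2-\tfrac12\|z^+-p\|^2.\qquad∎$$

By (3), the exact step $g=\nabla f(y)$, $x^+=y-g$ satisfies (4) with $F=f$, $\lambda=1$ and $e=0$.

## 4 Convergence analysis for convex problems

### 4.1 Scenario 1 (fixed formats): a method based on SR

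We cap the momentum parameter at a level $m$, in the spirit of the intermediate gradient method [8], and store the momentum with relative precision $m^{-1/2}$. Set

$$m_j=\min\{m,\,1+j/8\},\qquad u=\frac1{m\sqrt k},\qquad\delta=\frac u{\sqrt n}.$$

Starting from $x_0=d_0=0$, iterate

$$\begin{aligned}y_j&=x_j+d_j/m_j,& g_j&=\nabla f(y_j),\\ \tilde x&=y_j-g_j,&\tilde d&=(1-1/m_j)(d_j-m_jg_j),\\ x_{j+1}&=\mathrm{SR}_\delta(\tilde x),& d_{j+1}&=\mathrm{SR}_{\delta'}(\tilde d).\end{aligned}\tag{5}$$

Here $\delta'$ is the smallest number $2^i\delta$, with integer $i\ge0$, that is at least $\|\tilde d\|/\sqrt{mn}$. The output is $x_J$, where $J$ is uniform on $\{k/2,\dots,k-1\}$. For $m=1$, iteration (5) is GD with SR.

**Theorem 3.** *Let $m\ge1$, let $k\ge16m$ be even, and let $n\ge\log k$. Abort (5) if $\|x_j\|>8$ or $\|d_j\|>5$. The result is a $b$-bit method with*

$$b\le\tfrac12\log k+\tfrac32\log m+C.$$

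*Under Assumption 1, its error is at most $48/(mk)$ with probability at least $1/2$.*

*Proof.* We first analyze the iteration without aborting. Write $\Delta_j=f(x_j)-f^*$, $\tilde\Delta=f(\tilde x)-f^*$ and $z_j=x_j+d_j$. Note that $\tilde z:=\tilde x+\tilde d=z_j-m_jg_j$. Lemma 2 with $p=x^*$ and with $p=x_j$ gives

$$\begin{aligned}m_j^2\tilde\Delta+\tfrac12\|\tilde z-x^*\|^2&\le m_j(m_j-1)\Delta_j+\tfrac12\|z_j-x^*\|^2,\\ m_j^2\tilde\Delta+\big(\tfrac12+\tfrac1m\big)\|\tilde d\|^2&\le m_j^2\Delta_j+\tfrac12\|d_j\|^2.\end{aligned}$$

The second line uses $\tilde d=(1-1/m_j)(\tilde z-x_j)$ and $(1-1/m_j)^2(1+2/m)\le1$.

By (2), the two independent roundings have variances at most $u^2/4$ and $u^2/4+\|\tilde d\|^2/m$. By (3), the first increases the expected objective by at most $u^2/8$. Define, with $m_{-1}=7/8$,

$$\Psi_j=2m_{j-1}^2\Delta_j+\tfrac12\|z_j-x^*\|^2+\tfrac12\|d_j\|^2.$$

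Add the two inequalities and include the rounding variances. The terms $\|\tilde d\|^2/m$ cancel. Since $2(m_j^2-m_{j-1}^2)\le m_j/2$, we obtain

$$\mathrm E[\Psi_{j+1}\mid\text{past}]\le\Psi_j-\tfrac12m_j\Delta_j+\tfrac14m^2u^2+\tfrac38u^2\le\Psi_j-\tfrac12m_j\Delta_j+\frac1k.$$

We have $\Psi_0\le2$, and $m_j=m$ for $j\ge k/2$. Summing gives $\mathrm E\Delta_J\le12/(mk)$, so $\Delta_J>48/(mk)$ has probability at most $1/4$.

Moreover, $\Psi_j+1-j/k$ is a nonnegative supermartingale whose initial value is at most 3. With probability at least $3/4$, all $\Psi_j$ are therefore below 12. In that case $\|d_j\|<5$ and $\|x_j\|\le1+\sqrt{48}<8$, so the method does not abort.

It remains to count states. By (1), $x_j$ has at most $(C/u)^n$ values. The integer vector $d_j/\delta'$ has norm at most $2\sqrt{mn}$, so it has at most $(C\sqrt m)^n$ values. If $d_j\ne0$, then $\delta'\le5$, which leaves at most $Cn$ exponents $i$. Storing $J$ and an abort flag takes at most $n+1$ bits. Hence $b\le\log(\sqrt m/u)+C$. ∎

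### 4.2 Scenario 1: the geometry of an arbitrary format

The lower bound rests on a geometric fact. For a suitable subspace $U$, the component of a representable vector orthogonal to $U$ nearly determines its component in $U$. An objective can use this to detect how far a method has progressed. An arbitrary format may contain dense clusters of many sizes, so we first separate it into scales.

In this subsection, $b\ge1$ is an integer and $Q\subset\mathbb B$ has at most $2^{bn}$ points. Let $a\ge2$ be the least integer with $2^{b-a}a^{12}\le2^{-12}$, and put $\gamma=2^{-a}$. Then

$$b+24\le a\le Cb,\qquad\gamma\ge c\,2^{-b}b^{-12}. \tag{6}$$

A *scale* is a power of two $t$ with $2^{12}\gamma\le t\le1$. There are at most $a$ scales. We write $D_t=t^2/\gamma$.

**Lemma 4.** *There are disjoint sets $P_t\subset Q$, indexed by the scales, with the following properties.*

*(i) For every $y\in Q$ there are a scale $t$ and a point $p\in P_t$ with $\|y-p\|\le2t$.*

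*(ii) $|P_t|\le(2^{-12}/t)^n$. In particular, $P_t$ is empty for $t>2^{-12}$.*

*(iii) $|P_t\cap B(x,T)|\le(2^{-10}T/t)^n$ for all $x\in\mathbb R^n$ and all powers of two $T\ge D_t$.*

*Proof.* Let $\rho(t)=\gamma\,(\log(t/\gamma))^{12}$. This function is increasing for $t\ge\gamma$ and satisfies

$$\rho(D_t)=2^{12}\rho(t),\qquad\rho(1)\le2^{-b-12}.$$

Call $y\in Q$ *heavy at scale $t$* if $|Q\cap B(y,t)|\ge(t/\rho(t))^n$. Every point is heavy at the smallest scale, where $\rho(t)\ge t$. Let $t(y)$ be the largest scale at which $y$ is heavy. Choose $P_t$ to be a maximal subset of $\{y:t(y)=t\}$ whose pairwise distances exceed $2t$. Maximality gives (i).

The balls $B(p,t)$, $p\in P_t$, are disjoint, and each contains at least $(t/\rho(t))^n$ points of $Q$. Hence $|P_t|\le(2^b\rho(t)/t)^n$, which gives (ii).

For $T\ge1/4$, claim (iii) follows from (ii). Otherwise, take any $p\in P_t\cap B(x,T)$. The disjoint balls around the points of $P_t\cap B(x,T)$ all lie in $B(p,4T)$. The point $p$ is not heavy at the scale $4T>t$, and $\rho(4T)\ge2^{12}\rho(t)$. Therefore

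$$|P_t\cap B(x,T)|\le\Big(\frac{4T}{\rho(4T)}\cdot\frac{\rho(t)}t\Big)^n\le(2^{-10}T/t)^n.\qquad∎$$

The next proof counts affinely independent tuples, as in the list decoding of random linear codes [28].

**Lemma 5.** *Let $r\ge1$ be an integer with $n\ge a(b+r+1)$. There is an $r$-dimensional subspace $U$ such that the orthogonal projection $\Pi$ onto $U^\perp$ has the following properties.*

*(i) For every $x\in\mathbb R^n$ and every scale $t$, there is a subspace $V_t(x)$ of dimension at most $b+1$ such that*

$$p\in P_t,\quad\|\Pi(x-p)\|\le3t\quad\Longrightarrow\quad\operatorname{dist}(p,V_t(x))\le D_t.$$

*(ii) Some $w^\circ\in U^\perp$ with $\|w^\circ\|\le1/8$ satisfies $\|w^\circ-\Pi p\|>3t$ for all $t$ and all $p\in P_t$.*

*Proof.* **Part (i).** Let $\Gamma$ be an $(n-r)\times n$ standard Gaussian matrix. Call a sequence in $P_t$ *spread* if each term after the first has distance greater than $D_t$ from the affine hull of its predecessors. Call a spread sequence $p_0,\dots,p_{b+1}$ *bad* if $\|\Gamma(p_i-p_0)\|\le18\sqrt n\,t$ for all $i$.

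Fix $p_0,\dots,p_{i-1}$, whose affine hull $H$ has dimension at most $b$. Group the candidates for $p_i$ by their distance $h\in(T/2,T]$ from $H$, where $T$ is a power of two with $D_t<T\le2$. There are at most $a\le1/\gamma$ groups.

The projection of $\mathbb B$ onto $H$ is covered by at most $(1+2/T)^b\le\gamma^{-b}$ balls of radius $T$. The concentric balls of radius $2T$ cover the group. By Lemma 4(iii), the group has at most $\gamma^{-b}(T/(512t))^n$ members.

Condition on the restriction of $\Gamma$ to $H-p_0$, which determines all the earlier conditions. The vector $\Gamma(p_i-p_0)$ is then Gaussian with covariance $h^2I$. Bound its density by its maximum and use $n-r\ge n/2$. This gives

$$\Pr\big[\|\Gamma(p_i-p_0)\|\le18\sqrt n\,t\big]\le\Big(\frac{e\cdot18^2\,nt^2}{(n-r)h^2}\Big)^{(n-r)/2}\le\Big(\frac{84t}T\Big)^{n-r}.$$

Since $T/(84t)\le1/\gamma$, the sum of these bounds over all candidates is at most

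$$\gamma^{-(b+r+1)}(84/512)^n\le2^n4^{-n}=2^{-n}.$$

Now sum successively over $p_{b+1},\dots,p_1$, and then over $p_0$ at all scales. The expected number of bad sequences is at most $2^{bn}2^{-(b+1)n}=2^{-n}$. Also, $\|\Gamma\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. We may thus fix a full-rank $\Gamma$ with this norm bound and no bad sequence. Put $U=\ker\Gamma$.

Given $x$ and $t$, consider the points $p\in P_t$ with $\|\Pi(x-p)\|\le3t$. Any two of them satisfy $\|\Gamma(p-p')\|=\|\Gamma\Pi(p-p')\|\le18\sqrt n\,t$. A maximal spread sequence among them therefore has at most $b+1$ terms. Its linear span serves as $V_t(x)$.

**Part (ii).** Within $U^\perp$, the balls $B(\Pi p,3t)$ cover at most the fraction

$$\sum_t|P_t|\,(24t)^{n-r}\le a\,\gamma^{-r}(24/4096)^n<1$$

of the ball of radius $1/8$. Take $w^\circ$ among the uncovered points. ∎

### 4.3 Scenario 1: a lower bound for every method

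The hard objective is a smoothed maximum of random linear forms, as in [22, 9]. As in [7], the aim is to make a smooth problem behave like a nonsmooth one, but here the oracle is exact. Clusters of different sizes require a smoothing width $h_i(x)$ that varies with both the piece and the position.

**Lemma 6.** *Let $\ell_0,\dots,\ell_N$ be affine functions with $\|\nabla\ell_i\|\le\gamma$. Let $h_0,\dots,h_N\ge\gamma^2$ have 4-Lipschitz gradients. For $q\ge\max\{1,\log(N+1)\}$, put $\psi(s)=3s-s^{1+1/q}$ and*

$$\Phi(x)=\max_\pi J(\pi,x),\qquad J(\pi,x)=\sum_{i=0}^N\big[\pi_i\ell_i(x)+\psi(\pi_i)h_i(x)\big],$$

*where $\pi$ ranges over probability vectors. Then the following hold.*

*(i) $\max_i(\ell_i+2h_i)\le\Phi\le\max_i(\ell_i+3h_i)$.*

*(ii) $\Phi$ is differentiable, and $\Phi(x+w)\le\Phi(x)+\langle\nabla\Phi(x),w\rangle+206q\|w\|^2$.*

*(iii) Suppose that $\ell_i(x)+3h_i(x)<\ell_{i_0}(x)+h_{i_0}(x)$ for some $i_0$ and all $i$ in a set $I$. Deleting the pieces in $I$, with $q$ unchanged, preserves $\Phi(x)$ and $\nabla\Phi(x)$.*

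*Proof.* On $(0,1]$ we have $2s\le\psi(s)\le3s$, $1\le\psi'(s)\le3$ and $-\psi''(s)\ge s^{1/q-1}/q$. The first of these bounds gives (i).

**Part (ii).** Let $\pi^*$ be the maximizer at $x$, let $\pi$ be arbitrary, and put $s_i=\max\{\pi_i,\pi_i^*\}$. Indices with $s_i=0$ are omitted from the sums below. First-order optimality and the bound on $\psi''$ give

$$J(\pi,x)\le\Phi(x)-\frac1{2q}\sum_ih_i(x)\,(\pi_i-\pi_i^*)^2s_i^{1/q-1}.$$

A nonnegative function with a 4-Lipschitz gradient satisfies $\|\nabla h_i\|^2\le8h_i$. Together with $\gamma\le\sqrt{h_i}$, this yields

$$\|\nabla_xJ(\pi,x)-\nabla_xJ(\pi^*,x)\|\le10\sum_i|\pi_i-\pi_i^*|\sqrt{h_i(x)}.$$

Since $\sum_i\psi(\pi_i)\le3$, the function $J(\pi,x+w)$ differs from its linearization at $w=0$ by at most $6\|w\|^2$. Combine these three estimates and maximize separately over each $|\pi_i-\pi_i^*|\sqrt{h_i(x)}$. The result is

$$J(\pi,x+w)\le\Phi(x)+\langle\nabla_xJ(\pi^*,x),w\rangle+\Big(6+50q\sum_is_i^{1-1/q}\Big)\|w\|^2.$$

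By Hölder's inequality, $\sum_is_i^{1-1/q}\le(N+1)^{1/q}\,2^{1-1/q}\le4$. In the other direction,

$$\Phi(x+w)\ge J(\pi^*,x+w)\ge\Phi(x)+\langle\nabla_xJ(\pi^*,x),w\rangle-6\|w\|^2.$$

Thus $\nabla\Phi(x)=\nabla_xJ(\pi^*,x)$, and (ii) follows.

**Part (iii).** If $\pi_i^*>0$ for some $i\in I$, then moving a little mass from $i$ to $i_0$ increases $J$, because $1\le\psi'\le3$. So $\pi^*$ vanishes on $I$ and also solves the reduced problem. The gradient formula gives the claim. ∎

**Theorem 7.** *Let $b\ge1$, $1\le k\le4^b$ and $n\ge C\,4^bb^{28}$, and let $Q_1,\dots,Q_k$ be any $b$-bit formats. Consider any randomized method whose $j$th query lies in $Q_j$. It may have unlimited memory and may output any $\hat x\in\mathbb R^n$. Then there is a function $f$ satisfying Assumption 1 such that, with probability at least $3/4$,*

$$f(\hat x)-f^*\ge\frac{c\,2^{-b}}{b^{13}\sqrt k}.$$

*Proof.* The set $Q=\mathbb B\cap\bigcup_jQ_j$ has at most $2^{(b+1)n}$ points. Replacing $b$ by $\lceil b\rceil+1$ changes only the constants and puts us in the setting of Section 4.2. Let

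$$N=k+1,\qquad q=\log(N+1)\le2b+1,\qquad r=10a^3\gamma^{-2}.$$

By (6), $\gamma^2N\le2^{-47}$, and the assumption on $n$ implies $n\ge a(b+r+1)$. Take $P_t$, $U$, $\Pi$ and $w^\circ$ from Lemmas 4 and 5. Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere of $U$.

**Step 1: local bumps.** We say that every $p\in P_t$ *opens* piece 1, and that it *opens* piece $i+1$ if $\langle v_i,p\rangle\le-2D_t$. For $w\in U^\perp$, define

$$\varphi_i(w)=\max\Big(\{0\}\cup\big\{9t^2-\|w-\Pi p\|^2:\ t\text{ a scale},\ p\in P_t\text{ opens }i\big\}\Big),$$

$$\beta_i(w)=\min_{w'\in U^\perp}\big[\varphi_i(w')+2\|w'-w\|^2\big].$$

This is a regularization of Lasry–Lions type [13]. The function $\beta_i(w)-2\|w\|^2$ is a minimum of affine functions, hence concave. The function $\varphi_i+\|\cdot\|^2$ is convex, and therefore so is

$$\beta_i(w)+2\|w\|^2=\min_{w'}\big[\varphi_i(w')+\|w'\|^2+\|w'-2w\|^2\big].$$

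It follows that $\beta_i$ has a 4-Lipschitz gradient. Lemma 4(ii) gives $0\le\beta_i\le\varphi_i\le9\cdot2^{-24}$, and Lemma 5(ii) gives $\beta_i(w^\circ)=0$. Finally, $9t^2-(2t+s)^2+2s^2\ge t^2$ for all $s$. Taking $s=\|w'-w\|$ shows that

$$p\in P_t\text{ opens }i,\quad\|w-\Pi p\|\le2t\quad\Longrightarrow\quad\beta_i(w)\ge t^2. \tag{7}$$

**Step 2: the objective.** Let $\Phi$ be the function of Lemma 6 with the pieces

$$\begin{aligned}\ell_0(x)&=-\tfrac18,& h_0(x)&=\gamma^2+\max\{0,\|x\|-\tfrac12\}^2,\\ \ell_i(x)&=\tfrac\gamma8\langle v_i,x\rangle,& h_i(x)&=\gamma^2+\beta_i(\Pi x),\qquad1\le i\le N.\end{aligned}$$

Define

$$G(x)=\Phi(x)+6\|\Pi x-w^\circ\|^2,\qquad f=\frac G{424\,q}.$$

For each $\pi$, the function $J(\pi,x)+6\|\Pi x-w^\circ\|^2$ is convex in $x$. Indeed, $h_0$ and the functions $\beta_i+2\|\cdot\|^2$ are convex, and $\sum_i\psi(\pi_i)\le3$. So $G$ is convex. By Lemma 6(ii), $f$ satisfies the first line of (3).

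For $\|x\|\ge1$ and $i\ge1$, we have

$$\ell_i(x)+3h_i(x)\le\tfrac\gamma8\|x\|+3\gamma^2+27\cdot2^{-24}<\tfrac18\|x\|^2\le\ell_0(x)+h_0(x). \tag{8}$$

In particular, $G>0$ outside $\mathbb B$.

Let $f_j$ be defined like $f$, with the same $q$ but with only the pieces $0,\dots,j$. It depends only on $v_1,\dots,v_j$.

**Step 3: an auxiliary run.** Run the method, answering its $j$th query with $f_j$. If necessary, extend the method arbitrarily to such answers, keeping its queries in the given formats. Call the queries $x_1,\dots,x_k$ and the output $x_N$. Then $x_j$ is independent of $v_j,\dots,v_N$.

Let $\mathcal V_j$ be the span of $x_j$ and all the subspaces $V_t(x_j)$. Its dimension is at most $1+a(b+1)\le a^2$. Let $\mathcal G$ be the event that

- (a) the projection of $v_i$ onto $\mathcal V_j$ has norm at most $\gamma$ whenever $1\le j\le i\le N$, and
- (b) $|\langle v_i,\sum_{l\ne i}v_l\rangle|\le\frac12$ for all $i$.

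A uniform unit vector $v$ of $U$ satisfies $\mathrm E\exp\langle v,w\rangle\le\exp(\|w\|^2/(2r))$. For (a), apply the resulting tail bound with threshold $\gamma/a$ to an orthonormal basis of $\mathcal V_j$. For (b), condition on $v_i$ and use the independence of the other vectors. Since $N\le\gamma^{-2}=4^a$ and $a\ge25$,

$$\Pr[\mathcal G^c]\le2N^2a^2e^{-5a}+2Ne^{-r/(8N)}\le\tfrac14.$$

**Step 4: on $\mathcal G$, the auxiliary run is the true run.** It suffices to show that $f$ and $f_j$ have the same value and gradient at $x_j$, for each $j\le k$. If $\|x_j\|>1$, this follows from (8) and Lemma 6(iii). Assume therefore that $x_j\in Q$.

Consider any $p\in P_t$ with $\|\Pi(x_j-p)\|\le3t$. By Lemma 5(i), property (a) and $\|p\|\le1$,

$$\langle v_i,p\rangle\ge-\gamma-D_t>-2D_t\qquad\text{for all }i\ge j. \tag{9}$$

No such point opens a piece with index above $j$. For $i>j$ we thus have $\beta_i(\Pi x_j)=0$, and (a) gives

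$$\ell_i(x_j)+3h_i(x_j)<4\gamma^2.$$

By Lemma 4(i), there are $t$ and $p\in P_t$ with $\|x_j-p\|\le2t$. Let $i_0$ be the least index with $\langle v_{i_0},p\rangle>-2D_t$. By (9), $i_0\le j$. By minimality, $p$ opens $i_0$. Hence (7) gives

$$\ell_{i_0}(x_j)+h_{i_0}(x_j)\ge-\tfrac\gamma8(2D_t+2t)+t^2\ge\tfrac12t^2>4\gamma^2.$$

Lemma 6(iii) allows all pieces above $j$ to be deleted, as required.

**Step 5: the error.** Work on $\mathcal G$ and put

$$x^\circ=w^\circ-\frac1{8\sqrt N}\sum_{i=1}^Nv_i.$$

By (b), $\|\sum_iv_i\|^2\le3N/2$, so $\|x^\circ\|<1/2$. Also by (b), $\langle v_i,x^\circ\rangle\le-1/(16\sqrt N)$ for all $i$. Since $\Pi x^\circ=w^\circ$, every $h_i(x^\circ)$ equals $\gamma^2$. Lemma 6(i) yields

$$G(x^\circ)\le-\frac\gamma{128\sqrt N}+3\gamma^2<0.$$

This calculation uses only (b). As $G>0$ outside $\mathbb B$, it also shows that $f$ satisfies Assumption 1.

At the output, either $\|x_N\|>1$ and $G(x_N)>0$, or (a) gives $G(x_N)\ge\ell_N(x_N)\ge-\gamma^2/8$. In both cases, using $\gamma^2N\le2^{-47}$ and (6),

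$$f(x_N)-f^*\ge\frac1{424\,q}\cdot\frac\gamma{256\sqrt N}\ge\frac{c\,2^{-b}}{b^{13}\sqrt k}.$$

By Fubini's theorem, there is a fixed choice of $v_1,\dots,v_N$ for which $\mathcal G$ has probability at least $3/4$ over the randomness of the method. ∎

We can now bound the memory cost of acceleration from both sides. The parameter $m$ is the speedup relative to GD, and $m=\varepsilon^{-1/2}$ corresponds to Nesterov's rate.

**Theorem 8.** *Let $0<\varepsilon\le1/2$ and $1\le m\le\varepsilon^{-1/2}$. Put $\Lambda=\log(1/\varepsilon)$ and $k=2\lceil24/(m\varepsilon)\rceil$, and let $n\ge C(m/\varepsilon)\Lambda^{28}$. Let $b^*$ be the least $b$ for which some $b$-bit method with $k$ queries has error at most $\varepsilon$, with probability at least $1/2$, on every $f$ satisfying Assumption 1. Then*

$$\tfrac12\Lambda+\tfrac12\log m-13\log\Lambda-C\ \le\ b^*\ \le\ \tfrac12\Lambda+\log m+C.$$

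*Proof.* We have $16m\le k\le50/(m\varepsilon)$ and $48/(mk)\le\varepsilon$. The upper bound is therefore Theorem 3.

For the lower bound, take a successful $b$-bit method. We may assume $b\le\frac12\log(m/\varepsilon)$, since otherwise there is nothing to prove. The method has at most $2^{bn}$ possible outputs. By volume, some $x^*\in\mathbb B$ is farther than $2^{-b-1}$ from all of them. The objective $\frac12\|x-x^*\|^2$ then forces

$$4^b\ge1/(8\varepsilon). \tag{10}$$

Hence $k\le4^{b+5}$. The range of each map $\mathrm{dec}_j$ is a $(b+5)$-bit format. Our assumptions on $b$ and $n$ give the dimension condition of Theorem 7 for these formats. That theorem yields

$$\varepsilon\ge c\,2^{-b}\Lambda^{-13}k^{-1/2},$$

so $2^b\ge c\,\Lambda^{-13}\sqrt{m/\varepsilon}$. ∎

Inequality (10) holds for any number of queries. Together with Theorem 3 for $m=1$, it shows that GD with unbiased SR uses the least possible memory, up to $O(1)$ bits per variable.

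By Theorem 8, a method with $(\frac12+o(1))\Lambda$ bits per variable needs $\varepsilon^{-1+o(1)}$ queries in high dimension. At this memory budget, a rounding bias may improve constants or help on particular problems, as in [26], but it cannot improve the worst-case exponent. The same holds for any stepsize schedule. For $O(\varepsilon^{-1/2})$ queries, $(\frac34-o(1))\Lambda$ bits per variable are necessary and $\Lambda+C$ are sufficient.

### 4.4 Scenario 2 (random formats): acceleration without error accumulation

The objective in Theorem 7 is built from the formats. We now show that the conclusion fails if the formats are drawn after the objective has been fixed. As in that theorem, only the evaluation points are restricted, and the method's own arithmetic is exact.

The method follows the pattern of an accelerated proximal point scheme [10], with a run of GD in place of each proximal step. Let $K\ge4$ be an integer, $\eta=K^{-1/2}$, $m_j=1+j/2$ and $x_0=z_0=0$. For $j=0,\dots,K-1$, compute

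$$\begin{aligned}w_0&=x_j+(z_j-x_j)/m_j,\\ w_{i+1}&=w_i-\eta\,\nabla f\big(\mathrm{DR}_\delta(w_i)\big),\qquad i=0,\dots,K-1,\\ x_{j+1}&=\frac1K\sum_{i=1}^Kw_i,\qquad z_{j+1}=z_j-\frac{m_j}2(w_0-w_K).\end{aligned}\tag{11}$$

The output is $\hat x=\mathrm{DR}_\delta(x_K)$. The proof follows the *mean* of the inner iterates, on which their fluctuations act only to second order.

**Theorem 9.** *Let $f$ satisfy Assumption 1, let $u>0$, and put $\delta=u/\sqrt n$. In every dimension, method (11) makes $k=K^2$ queries and satisfies*

$$\mathrm Ef(\hat x)-f^*\le4k^{-5/4}+7u^2.$$

*Proof.* Let $F(x)=\mathrm Ef(x+\zeta)$, with $\zeta$ as in Section 2.3. The function $F$ is convex with a 1-Lipschitz gradient, and $f\le F\le f+u^2$. In Steps 1–3 we fix a round $j$ and condition on all earlier rounds. Put

$$\bar w_i=\mathrm Ew_i,\qquad g_i=\mathrm E\nabla F(w_i),\qquad\text{so that}\quad\bar w_{i+1}=\bar w_i-\eta g_i.$$

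**Step 1: the inner iterates fluctuate little.** Compare two inner runs that start at $w_0$ and have different rounding errors. At a given step, let $\omega$, $\nu$ and $h$ be the differences of their iterates, rounding errors and gradients. The second line of (3) gives $\langle h,\omega+\nu\rangle\ge\|h\|^2$. Therefore

$$\|\omega-\eta h\|^2\le\|\omega\|^2-\eta\|h\|^2+2\eta\langle h,\nu\rangle\le\|\omega\|^2+\eta\|\nu\|^2.$$

So $w_i$ is a $\sqrt\eta$-Lipschitz function of the concatenated rounding errors. It has Poincaré constant $\kappa=2\eta\delta^2$, and

$$\mathrm E\|w_i-\bar w_i\|^2\le\sigma^2:=2\eta u^2. \tag{12}$$

**Step 2: $g_i$ is nearly a subgradient at $\bar w_i$.** The first line of (3), applied twice with base point $y'$, gives for all $y,y',w$

$$f(y+w)-f(y)\ge\langle\nabla f(y'),w\rangle-\tfrac12\|y-y'\|^2.$$

By Lemma 1, we can couple a vector $y$ distributed as $\bar w_i+\zeta$ with a vector $y'$ distributed as $w_i+\zeta$ so that $\mathrm E\|y-y'\|^2\le n\kappa^2/(4\delta^2)$. To do so, use the coupling from that lemma and add the same independent $\upsilon$ to both vectors. Taking expectations gives

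$$F(p)\ge F(\bar w_i)+\langle g_i,p-\bar w_i\rangle-e_0\quad\text{for all }p,\qquad e_0:=\frac{n\kappa^2}{8\delta^2}=\frac{u^2}{2K}. \tag{13}$$

**Step 3: a round acts as one long gradient step.** Choose $p=\bar w_i+g_i-\nabla F(\bar w_i)$ in (13) and use the smoothness of $F$. This gives $\|g_i-\nabla F(\bar w_i)\|^2\le2e_0$. Since $\eta\le1/2$,

$$F(\bar w_{i+1})\le F(\bar w_i)-\eta\|g_i\|^2+\eta\sqrt{2e_0}\,\|g_i\|+\tfrac12\eta^2\|g_i\|^2\le F(\bar w_i)-\tfrac\eta2\|g_i\|^2+e_0.$$

Together with (13), this yields

$$F(\bar w_{i+1})\le F(p)+\frac{\|\bar w_i-p\|^2-\|\bar w_{i+1}-p\|^2}{2\eta}+2e_0.$$

Let $\lambda=\eta K=\sqrt K$ and $g=(w_0-\bar w_K)/\lambda$. Let $\bar x_{j+1}$ be the conditional mean of $x_{j+1}$, and set $\bar x_0=0$. Averaging over $i$ and using convexity, we obtain

$$F(\bar x_{j+1})\le F(p)+\langle g,w_0-p\rangle-\tfrac\lambda2\|g\|^2+2e_0. \tag{14}$$

**Step 4: the outer recursion.** Put $\bar y=\bar x_j+(z_j-\bar x_j)/m_j$. Then $\|w_0-\bar y\|\le\|x_j-\bar x_j\|$, so

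$$\langle g,w_0-\bar y\rangle\le\tfrac\lambda4\|g\|^2+\|x_j-\bar x_j\|^2/\lambda.$$

Thus (14) implies (4) at the point $\bar y$, with stepsize $\lambda/2$ and error $e=2e_0+\|x_j-\bar x_j\|^2/\lambda$. By (12) and convexity, $\mathrm E\|x_j-\bar x_j\|^2\le\sigma^2$.

The vector $z^+$ of Lemma 2 is the conditional mean of $z_{j+1}$, whose conditional variance is at most $m_j^2\sigma^2/4$. Set $\Delta_j=\mathrm EF(\bar x_j)-f^*\ge0$ and $Z_j=\mathrm E\|z_j-x^*\|^2$. Apply Lemma 2 with $p=x^*$, use $F(x^*)\le f^*+u^2$, take expectations and divide by $\lambda/2$. This gives

$$m_j^2\Delta_{j+1}+\frac{Z_{j+1}}\lambda\le m_j(m_j-1)\Delta_j+\frac{Z_j}\lambda+m_ju^2+m_j^2\Big(2e_0+\frac{5\sigma^2}{4\lambda}\Big).$$

The last bracket equals $7u^2/(2K)$. Since $m_0=1$ and $m_j(m_j-1)\le m_{j-1}^2$, the inequalities telescope. With $Z_0\le1$ and $m_{K-1}\ge K/2$, they give

$$\Delta_K\le\frac4{\lambda K^2}+2u^2+\tfrac72u^2.$$

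Finally, $\mathrm Ef(\hat x)=\mathrm EF(x_K)\le\mathrm EF(\bar x_K)+\sigma^2/2$. As $\sigma^2\le u^2$ and $\lambda K^2=k^{5/4}$, the theorem follows. ∎

For small $u$, every query of (11) lies in a format with $b=\log(1/u)+C$, and the error is $O(u^2)$ after $O(u^{-8/5})$ queries. By Theorem 7, fixed formats with the same $b$ need at least $c\,u^{-2}/\log^{26}(1/u)$ queries in high dimension.

In particular, Theorem 9 becomes false if $\mathrm{DR}_\delta$ is replaced by $\mathrm{SR}_\delta$, although the errors of SR are mean independent and have smaller variance. In the probabilistic error analysis of inner products, mean independence is an adequate substitute for independence [5]. For accelerated optimization it is not.

Theorem 9 does not save memory, because the shifts and the internal vectors are real. If all shifts came from a seed of at most $n$ bits, the union of the possible grids would be a fixed $(b+1)$-bit format at each step, and Theorem 7 would apply again.

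## 5 Conclusion

For high-dimensional smooth convex problems, GD with unbiased SR has essentially minimal memory and the best exponent of convergence available at that memory. A polynomial speedup by a factor $m$ costs $\Theta(\log m)$ additional bits per variable, however the state is encoded or rounded. The obstruction comes from the objective being able to depend on the set of representable points. Shifting the grid at random before each evaluation permits a polynomial speedup at the same resolution.

Two quantities remain undetermined. We have placed the coefficient of $\log m$ in Theorem 8 only between $1/2$ and $1$. We also do not know whether the exponent $5/4$ in Theorem 9 is optimal. Our lower bounds are worst-case and asymptotic, and their constants are too large to give numerical predictions for current hardware formats.
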